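# Structure of attractors in asynchronous networks with weak random connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $n$ binary neurons, without self-interaction, that are updated one at a time. The input has three parts: a linear part of bounded operator norm, a bounded nonlinear part with bounded total influences, and independent Gaussian connections of any fixed strength. The first two parts are otherwise arbitrary. We prove that, with high probability, the order of updates alone can steer the network from every state with $n^{3/4+\varepsilon}$ neurons unstable by a fixed margin to every state with $n^{3/4+\varepsilon}$ neurons stable by that margin. The exponent $3/4$ is optimal for this class. Consequently, either every attractor state has $o(n)$ unstable neurons, or a single attractor contains almost all states. This includes spin glasses and Hopfield networks with arbitrarily weak, fixed random asymmetry. For purely Gaussian couplings with reciprocal correlation $-1<\eta\le0$, we determine all attractors.

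## I. Introduction

Recurrent networks are thought to hold memories and to generate temporal patterns by means of their attractors. Real synapses are neither symmetric nor exactly tuned, and real neurons share no clock. It is therefore natural to ask which attractors survive a small random error in the couplings when the order of updates is free.

Symmetric couplings give an energy that decreases at every asynchronous flip, so all attractors are fixed points [1]. Asymmetry removes the energy [2], and most of what is known about the resulting attractors comes from simulations and mean-field calculations [3–6]. For independent couplings and synchronous updates, Bastolla and Parisi [4] and Toyoizumi and Huang [5] predict linearly many attractors, typically of exponential length, which occupy an exponentially small part of the state space. Reference [5] leaves open the extension to correlated couplings and asynchronous updates, and the relation to stored sequences. Rigorous mean-field equations for sequential updates [7] do not describe infinite times. The closest rigorous results concern random orientations of the cube and random games, where the response is drawn independently at every state [8–10]. For binary players, every state that is not a sink then typically reaches every state that is not a source [10]. Those proofs use exponentially many independent variables.

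Here we take an essentially arbitrary network, subject to the bounds in Eq. (2), and add weak Gaussian connections, in the spirit of smoothed analysis [11]. These connections hide a small excitatory–inhibitory loop of the classical kind [12]. We show that a suitable order of updates starts this oscillator, keeps it running, and uses it to flip the other neurons at will.

There are three results, each holding with high probability. First, $n^{3/4+\varepsilon}$ neurons that are unstable by a fixed margin suffice to reach any state with as many neurons stable by that margin, and the exponent is sharp. The unperturbed network may have an energy with extensive barriers. Second, an attractor in which a fixed fraction of the neurons is ever unstable must be the only attractor, and must fill almost the whole state space. Such a network therefore cannot hold two macroscopically active sequences as separate attractors, nor one beside a fixed point. Third, we classify the attractors for Gaussian couplings with correlation $-1<\eta\le0$. We do not prove the predictions of Refs. [4, 5] for perfectly synchronous updates.

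Section II defines the model. Section III analyzes the oscillator, and Sec. IV proves the reachability theorem and its sharpness. Section V treats attractors, and Sec. VI discusses limitations. The random-matrix estimates are in the appendices.

## II. Model definition

A state is a vector $x\in\{\pm1\}^n$, and $x^j$ denotes $x$ with neuron $j$ flipped. The input to neuron $i$ is
$$
h_i(x)=\sum_jJ_{ij}x_j+f_i(x),\qquad J=S+\gamma G. \tag{1}
$$
The off-diagonal entries of $G$ are independent centered Gaussians of variance $1/n$. There is no self-interaction: $S_{ii}=G_{ii}=0$, and $f_i$ does not depend on $x_i$. The matrix $S$ and the functions $f_i$ are deterministic. With the influences $I_{ij}=\max_x|f_i(x)-f_i(x^j)|$, we assume
$$
\|S\|\le M,\qquad |f_i|\le M,\qquad \sum_jI_{ij}\le M,\qquad\sum_iI_{ij}\le M. \tag{2}
$$
Examples are typical spin-glass couplings, typical Hebbian couplings for $O(n)$ random patterns, bounded thresholds, and arbitrary Boolean rules of bounded in- and out-degree.

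Neuron $i$ is *stable* if $x_ih_i(x)>0$ and *unstable* if $x_ih_i(x)<0$. Almost surely there are no ties. An update $x_i\leftarrow\operatorname{sgn}h_i(x)$ flips the neuron exactly when it is unstable. We say that $x$ *reaches* $y$ if some sequence of single updates leads from $x$ to $y$.

An *attractor* is a nonempty set of mutually reachable states from which no other state can be reached. The attractors are the recurrent classes of the dynamics that updates a uniformly random neuron at each step. A *fixed point* has no unstable neuron, and a *source* has no stable neuron.

Throughout, $M$, $\gamma$ and the other parameters are fixed as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one, uniformly in $S$ and $f$. We write $J_{XY}$ for a submatrix, $1_X$ for an indicator vector, and $\|\cdot\|$ for the Euclidean or operator norm.

## III. Steering by a hidden oscillator

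**Theorem 1.** *Fix $M,\gamma,\kappa,\varepsilon>0$ and assume Eqs. (1) and (2). W.h.p., the following holds for all states $x,y$. If at least $n^{3/4+\varepsilon}$ neurons satisfy $x_ih_i(x)\le-\kappa$, and at least $n^{3/4+\varepsilon}$ neurons satisfy $y_ih_i(y)\ge\kappa$, then $x$ reaches $y$ in at most $n^3$ flips.*

The exponent has a simple origin. If $m$ neurons are aligned with a row of $J$, they supply an input of order $m/\sqrt n$. An oscillator with $m\gg\sqrt n$ neurons can thus overrule almost any neuron. It runs only if its own external inputs are cancelled, and cancelling them takes about $\sqrt{mn}\gg n^{3/4}$ flips.

Dividing $h$ by $\gamma$, we assume $\gamma=1$. We also assume $M\ge1$, $\kappa\le1$ and $\varepsilon\le1/10$, and put
$$
L=2M+3,\qquad m=\lceil n^{1/2+\varepsilon}\rceil,\qquad w=m/n,\qquad d=\lceil n^{3/4+\varepsilon}\rceil .
$$
We work on the event $\|G\|\le3$, which holds w.h.p. Then, for states $x,x'$ at Hamming distance $k$,
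$$
\|J\|\le M+3,\qquad\|h(x)\|\le L\sqrt n,\qquad\|h(x)-h(x')\|\le2L\sqrt k. \tag{3}
$$

By Hoeffding's inequality, some state $z$ has $\|Sz\|_\infty\le M\log n$. Changing the signs of coordinates preserves our assumptions, so we take $z=\mathbf 1$. Then $\|h(\mathbf 1)\|_\infty=O(\log n)$ w.h.p. Define
$$
Q=\{j:h_j(\mathbf 1)\ge5L\},\qquad Q_i=\{j\in Q:J_{ij}\le-n^{-1/2}\}.
$$
The following lemma is proved in Appendix A.

**Lemma 1.** *There are $q=q(M)\in(0,1)$ and an absolute constant $\rho>0$ such that w.h.p.:*

*(a) $|Q_i|\ge qn$ for every $i$.*

*(b) For every set $W$ with $|W|\ge d$ there is a set $X(W)$ of $O(m\log n)$ neurons with the following property. If $r$ has at most $2m$ nonzero entries, none in $X(W)\cup W$, and $V\subset W$ has $|V|\ge|W|/2$, then*
$$
\sum_{j\in V}|(J^{\mathsf T}r)_j|\ge6\rho\,|W|\,\|r\|/\sqrt n .
$$

Put $\alpha=q^2/(16L^2)$. Let $C$ consist of the first $\lfloor\alpha n\rfloor$ elements of $Q$, and $D$ of the next $\lfloor\alpha n\rfloor$. The oscillator will lie in $D$, and $C$ will cancel its external input.

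Consider disjoint sets $A,B\subset D$ of size $m$, and let $R=A\cup B$. For a state $\sigma$, let $\bar\sigma_A,\bar\sigma_B$ be its means on $A,B$, and let $\sigma^*$ be $\sigma$ with all of $R$ reset to $+1$. For a constant $K$, define two vectors indexed by $R$:
$$
e(\sigma)=J_{RR^c}\sigma_{R^c}+f(\sigma^*)_R,\qquad
\lambda(\sigma)=K\sqrt w\,(\bar\sigma_A1_B-\bar\sigma_B1_A).
$$
The external input $e$ does not depend on $\sigma_R$. In $\lambda$, group $A$ excites $B$ and $B$ inhibits $A$. We call $(A,B)$ an *oscillator* with constants $K,K_0,\beta$ if
$$
\|h(\sigma)_R-e(\sigma)-\lambda(\sigma)\|_1\le K_0m\sqrt w\qquad\text{for all }\sigma, \tag{4}
$$
and if, for all $i\notin R$ and all $E\subset R$ with $|E|\le3\beta m$,
$$
\sum_{j\in B}|J_{ij}|\ge\tfrac12w\sqrt n,\qquad\sum_{j\in E}|J_{ij}|\le\tfrac18w\sqrt n. \tag{5}
$$

The next lemma, proved in Appendix B, shows that the strength $K$ can be made large while $K_0$ and $\beta$ stay fixed.

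**Lemma 2.** *For each $\xi>0$ there are $K_0>0$ and $\beta\in(0,1/4)$ such that, for every fixed $K\ge1$, the following holds with probability at least $1-\xi-o(1)$. There is a distribution $\mathbf P$ on pairs $(A,B)$ for which:*

*(a) $(A,B)$ is an oscillator with $\mathbf P$-probability at least $1/2$.*

*(b) $\mathbf E|R\cap X|\le(5|X|+o(n))\,m/|D|$, uniformly over all sets $X$.*

*(c) The law of each of $A$ and $B$ is a mixture of laws of uniform $m$-subsets of sets of size at least $cn$. The constant $c>0$ may depend on $K$.*

Fix $\xi$, and choose in turn
$$
T=\frac{80L^2}{\alpha\beta},\qquad r_0=\frac{8MT}{\rho}\,w\sqrt n,\qquad
K=\frac4\beta\Big(K_0+\frac{23MT}{\rho}\Big),\qquad N_0=\frac{64L^2}{w^2}.
$$
Note that $r_0\to\infty$ and $N_0=O(n^{1-2\varepsilon})$.

**Proposition 1.** *Assume Eq. (3) and the conclusions of Lemmas 1 and 2, with $n$ large. Let $x,y$ be any states, and let $U$ be a set of $d$ neurons with $x_ih_i(x)\le-\kappa$. Then $x$ reaches, in $O(n^{3/2}m)$ flips, a state that agrees with $y$ outside $C\cup D\cup E$, where*
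$$
|E|\le N_0,\qquad E\subset U\cup\{i:x_i\ne y_i\}.
$$

*Proof.* We write $\sigma$ for the current state. All estimates are uniform in $x,y,U$.

**Step 1: choice of the oscillator.** For $W\in\{U,C\}$, call neuron $i$ *heavy* for $W$ if
$$
\sum_{j\in W}(J_{ij}^2+I_{ij})>T|W|/n .
$$
Summed over $i$, the left side is at most $L^2|W|$. Thus at most $L^2n/T$ neurons are heavy for $W$. Let $X$ be the union of $U$, $X(U)$, $X(C)$ and both sets of heavy neurons. Put $R'=R\setminus X$.

Let $y^{(t)}$ equal $y$ on the first $t$ coordinates and $x$ on the rest. Call $t\in[0,n]$ a checkpoint if it is a multiple of $\lceil n/\log n\rceil$. We claim that some oscillator has these properties:

1. $|R\setminus R'|\le\beta m/2$.
2. The vectors $h(x)_R$, $J_{RU}x_U$ and, at every checkpoint, $J_{RC^c}y^{(t)}_{C^c}$ have norm at most $\sqrt m\log n$.
3. $\|J_{R'U}\|^2=O(d\log n/n)$.

Lemma 2(b) gives $\mathbf E|R\cap X|\le(\beta/8+o(1))m$, so the first property fails with probability at most $1/4+o(1)$.

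By Lemma 2(c), each neuron lies in $R$ with probability $O(w)$. Each vector in the second property is the restriction of a fixed vector of norm at most $L\sqrt n$, so its mean squared norm is $O(m)$. There are $O(\log n)$ such vectors, and Markov's inequality bounds the failure probability by $o(1)$.

For the third property we use the matrix Chernoff bound [13]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$, whose mean has norm at most $\mu$. Its norm exceeds $s\ge\mu$ with probability at most $d(\mathrm e\mu/s)^{s/b}$.

Given the mixture component in Lemma 2(c), each of $A,B$ lies with probability $1-o(1)$ inside an independent sample of rate $O(w)$. Apply the bound to the matrices $J_{iU}^{\mathsf T}J_{iU}$ of the sampled rows $i\notin X$, with $b=Td/n$, $\mu=O(w)=o(b)$ and $s=b\log n$. The failure probability is $o(1)$.

Lemma 2(a) now proves the claim. Fix such an oscillator.

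**Step 2: reducing the external input.** Let $W\in\{U,C\}$, and let $V\subset W\setminus R$ have $|V|\ge|W|/2$. For a target vector $\tau$, put $r=(e(\sigma)-\tau)_{R'}$. Suppose that
$$
\|r\|\ge r_0,\qquad\langle r,J_{R'V}\sigma_V\rangle\ge-2\rho\,|W|\,\|r\|/\sqrt n. \tag{6}
$$
We show that flipping some $j\in V$ lowers $\|r\|$ by at least $\rho/\sqrt n$.

Flipping $j$ replaces $r$ by $r-2\Delta_j$, where $\Delta_j=\sigma_jJ_{R'j}+\phi_j$ and $|(\phi_j)_i|\le I_{ij}/2$. Abbreviate $\Gamma=\rho|W|\|r\|/\sqrt n$. By Lemma 1(b) and Eq. (6), the positive parts of the numbers $\sigma_j\langle r,J_{R'j}\rangle$, $j\in V$, sum to at least $2\Gamma$. No neuron of $R'$ is heavy, so
$$
\sum_{j\in V}|\langle r,\phi_j\rangle|\le\|r\|_1\frac{T|W|}{n}=o(\Gamma),\qquad
\sum_{j\in V}\|\Delta_j\|^2\le4MTw|W|\le\frac\Gamma2 .
$$
Hence some $j\in V$ has $\langle r,\Delta_j\rangle-\|\Delta_j\|^2\ge\rho\|r\|/(2\sqrt n)$. For this $j$,
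$$
\|r-2\Delta_j\|^2\le\|r\|^2-2\rho\|r\|/\sqrt n\le(\|r\|-\rho/\sqrt n)^2 .
$$

**Step 3: running the oscillator.** Suppose that $\|(e-\tau)_{R'}\|\le2r_0$. The $\ell^1$ norm of this vector is then at most $23MTm\sqrt w/\rho$. By Eq. (4), the first property in Step 1 and the choice of $K$, all but $\beta m$ neurons of $R$ satisfy
$$
|h_i-\tau_i-\lambda_i|<K\sqrt w/2. \tag{7}
$$
This holds for every configuration of $R$.

Take $\tau=0$, and suppose that $s\bar\sigma_A\ge1/2$ for a sign $s$. While more than $\beta m$ neurons of a given subset of $B$ have the value $-s$, one of them is unstable. We can therefore set any subset of $B$ to $s$, with at most $\beta m$ exceptions. Likewise, when $s\bar\sigma_B\ge1/2$, we can set $A$ to $-s$ with at most $\beta m$ exceptions.

Apply these two moves to the whole of $B$ and $A$, once or twice. For a sign $s$ of our choice, this puts $A$ at $s$ and $B$ at $-s$, with at most $\beta m$ exceptions in each. Now set a suitable subset of $B$ to $s$. We obtain any prescribed pattern on $B$, with $A$ at $s$, up to $3\beta m$ exceptions in all.

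Call $i\notin R$ *blocked* if $|J_{iR^c}\sigma_{R^c}|\ge w\sqrt n/8$. By Eq. (3), at most $N_0$ neurons are blocked. For an unblocked $i$, prescribe the pattern $-\sigma_i\operatorname{sgn}J_{ij}$ on $B$, and choose $s$ with $\sigma_is\sum_{j\in A}J_{ij}\le0$. Equation (5) gives
$$
\sigma_ih_i\le\big(-\tfrac12+\tfrac14+\tfrac18\big)w\sqrt n+M<0 .
$$
In summary, *if $\|e_{R'}\|\le2r_0$ and $|\bar\sigma_A|\ge1/2$, we can flip any unblocked neuron outside $R$.* This costs $O(m)$ flips inside $R$ and leaves $|\bar\sigma_A|\ge1/2$.

**Step 4: starting the oscillator.** We perform three operations.

1. Repeat Step 2 with $W=U$ and $\tau=2K\sqrt w\,1_A$ until $\|r\|<r_0$.
2. Set all but $\beta m$ neurons of $A$ to $+1$, which Eq. (7) permits.
3. Repeat Step 2 with $W=U$ and $\tau=0$ until $\|r\|<r_0$.

Here $V$ consists of the neurons of $U\setminus R$ that have not yet been flipped and whose inputs differ from their initial values by less than $\kappa$. They are unstable, so they can be flipped directly.

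We check inductively that Step 2 applies. Each descent begins with $\|r\|=O(\sqrt m\log n)$, so at any time the number of flips made is
$$
O(\sqrt{mn}\log n)=O(dn^{-\varepsilon/2}\log n).
$$
By Eq. (3), $|U\setminus V|$ obeys a bound of the same order. In particular $|V|\ge d/2$, and Step 1 gives
$$
\|J_{R'V}\sigma_V\|\le\sqrt m\log n+\|J_{R'U}\|\,|U\setminus V|^{1/2}=o(d/\sqrt n).
$$
This proves the second condition in Eq. (6). We end with $\|e_{R'}\|<r_0$ and $\bar\sigma_A\ge1/2$.

**Step 5: moving to the target.** Call a neuron outside $R\cup C$ *wrong* if it differs from $y$. Repeat the following two operations for as long as an unblocked wrong neuron exists.

1. Use Step 3 to flip the unblocked wrong neuron of smallest index.
2. While $\|e_{R'}\|\ge r_0$, apply Step 2 with $W=C$, $\tau=0$ and $V$ the unblocked part of $C$. Use Step 3 to flip the neuron it selects.

The first operation raises $\|e_{R'}\|$ by at most $2L\le r_0$, so Step 3 remains available. The second takes $O(\sqrt n)$ rounds.

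It remains to check Eq. (6). Let $t$ be the largest index flipped so far by the first operation. When $t$ was chosen, all smaller wrong indices were blocked, so at most $N_0$ of them remain. Let $t'$ be the last checkpoint not exceeding $t$. The vectors $\sigma1_{(R\cup V)^c}$ and $y^{(t')}1_{C^c}$ differ in at most
$$
2m+2N_0+d+\lceil n/\log n\rceil=o(n)
$$
coordinates. By Step 1 and Eq. (3), the vector $g=e_{R'}-J_{R'V}\sigma_V$ has norm $o(\sqrt n)$. Since $r=e_{R'}$, we have $\langle r,J_{R'V}\sigma_V\rangle\ge-\|r\|\|g\|$, as required.

The procedure uses $O(n^{3/2}m)$ flips. At its end all wrong neurons are blocked, so there are at most $N_0$ of them. Each was already wrong after Step 4, and hence lies in $U\cup\{i:x_i\ne y_i\}$. ∎

## IV. State reachability

Proposition 1 leaves some errors. We remove them by steering through the state $\mathbf 1$, at which errors inside $Q$ correct themselves.

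*Proof of Theorem 1.* Suppose a state equals $-1$ exactly on $F\cup E$, where $F\subset Q$ and $E\cap Q=\emptyset$. By Eq. (3), at most $(|F|+|E|)/4$ of its inputs differ from those at $\mathbf 1$ by $4L$ or more. Therefore
$$
\text{at least }\ \tfrac34|F|-\tfrac14|E|\ \text{ neurons of $F$ are unstable by a margin }L. \tag{8}
$$
Call the state *prepared* if $|F|\ge qn/2$ and $|E|\le N_0$.

Starting from $x$, apply Proposition 1 with the target that equals $-1$ exactly on $Q$. The result is prepared.

Next take a prepared state and a neuron $i\in E$. By Eq. (8), we can apply Proposition 1 with $U\subset F$. Choose the target that equals $-1$ exactly on $Q_i\cup E$. The resulting state differs from this target in at most $2\alpha n+N_0$ places, all inside $Q$. Its input at $i$ satisfies
$$
h_i\ge-O(\log n)+2q\sqrt n-2L\sqrt{2\alpha n+2N_0}>0 .
$$
We flip $i$ and obtain a prepared state with $E$ replaced by $E\setminus\{i\}$.

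After at most $N_0$ rounds, $E$ is empty. Equation (8) then lets us remove the elements of $F$ one by one. Thus $x$ reaches $\mathbf 1$ in $O(N_0n^{3/2}m)=O(n^{3-\varepsilon})$ flips.

Flipping a neuron does not change its own input. Replacing $h$ by $-h$ therefore reverses every transition. The network $-h$ satisfies the same assumptions, with the same state $\mathbf 1$, and in it $y$ has $d$ neurons unstable by the margin $\kappa$. Hence $\mathbf 1$ reaches $y$ in the original network.

For large $n$, the whole path has at most $n^3$ flips. The conclusion holds with probability at least $1-2\xi-o(1)$, and $\xi$ was arbitrary. ∎

With fewer unstable neurons the network can be trapped.

**Theorem 2.** *Let $n$ be even and group the neurons into pairs. Let $S_{ij}=M$ for partners and $S_{ij}=0$ otherwise, with $f=0$ and $\gamma=1$. For a suitable constant $M$, w.h.p. there are states $x,y$ such that at least $n^{3/4}/\log n$ neurons satisfy $x_ih_i(x)\le-1$, all neurons satisfy $y_ih_i(y)\ge1$, and $x$ does not reach $y$.*

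*Proof.* Appendix C shows that w.h.p.
$$
\|G_{XY}\|^2=O\Big(\frac kn\log\frac{2n}k\Big)\qquad\text{whenever }|X|,|Y|\le k\le n. \tag{9}
$$
It also gives a state $z$ in which all partners agree and $\|Gz\|_\infty\le b$, for an absolute constant $b\ge1$. Take $M=4b$ and $y=-z$. Put $d_1=\lceil n^{3/4}/\log n\rceil$, and obtain $x$ from $z$ by flipping one neuron in each of $d_1$ pairs.

Call a pair *broken* if its members disagree. Call neuron $i$ *hot* at $\sigma$ if $|(G(\sigma-z))_i|\ge b$. Suppose $\sigma$ is within distance $4d_1$ of $z$. Applying Eq. (9) to any set of at most $4d_1$ hot neurons shows that the number of hot neurons is at most
$$
k_1=O(d_1^2\log n/n)=O(\sqrt n/\log n).
$$
In particular, at least $2d_1-k_1\ge d_1$ neurons of $x$ are unstable by the margin $1$.

By Eq. (9) with $k=1$, we can choose $s=\lfloor c\sqrt{n/\log n}\rfloor$ so that changing $s$ neurons changes each entry of $G\sigma$ by at most $b$. Note that $k_1=o(s)$. Cut any trajectory from $x$ into epochs, each ending when the state first reaches distance $s$ from its value at the start of that epoch.

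A neuron that is not hot at the start of an epoch has $|(G\sigma)_i|\le3b<M$ throughout it. It can flip only to repair its pair. A completed epoch therefore repairs at least $s-2k_1$ pairs and breaks at most $k_1$, which lowers the number of broken pairs by at least $s/2$.

By induction, at most $2d_1/s$ epochs are completed, and the distance from $z$ never exceeds $3d_1+s\le4d_1$. Thus $y$ is never reached. ∎

Reversing the transitions shows that the exponent is also optimal for the target state.

## V. Statistical properties of attractors

When a fixed fraction of the neurons is unstable, no margin needs to be assumed.

**Theorem 3.** *Assume Eqs. (1) and (2), with $M,\gamma>0$ fixed, and fix $\delta\in(0,1/2)$. W.h.p., every state with at least $\delta n$ unstable neurons reaches every state with at least $\delta n$ stable neurons, and one of the following holds:*

*(i) Every state of every attractor has fewer than $\delta n$ unstable neurons.*

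*(ii) There is exactly one attractor, and it contains all but an exponentially small fraction of the states.*

*Proof.* For a fixed state, the inputs are independent Gaussians of variance $\gamma^2(n-1)/n$. The probability that some state has $\delta n/2$ inputs of modulus below $\kappa$ is at most $4^n(\kappa/\gamma)^{\delta n/2}$. This tends to zero for small $\kappa$, and Theorem 1 gives the first assertion.

If (i) fails, some attractor contains every target allowed by Theorem 1. A state of another attractor would have fewer than $\delta n$ stable neurons. It would then have more than $\delta n$ unstable neurons and would reach the first attractor, which is impossible.

Finally, for a fixed state $y$, at least half the entries of $Sy+f(y)$ have modulus at most $3M$. The corresponding neurons are stable by the margin $\kappa$ independently, with probabilities bounded below. Thus $y$ fails to be an allowed target with exponentially small probability. Markov's inequality completes the proof. ∎

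We now turn to the ensemble of Refs. [3–6], without self-couplings. Here $f=0$, and the pairs $(J_{ij},J_{ji})$ are independent centered Gaussian pairs with variances $1/n$ and correlation $\eta$.

For $|\eta|<1$ we can write $J=\sqrt{|\eta|}\,H+\sqrt{1-|\eta|}\,G$, where $H$ is an independent symmetric or antisymmetric Gaussian matrix. Conditioning on $H$ shows that Theorems 1 and 3 hold for every fixed $\eta\in(-1,1)$. Almost all states are thus mutually reachable, however close $\eta$ is to $1$. At $\eta=1$, no two distinct states are.

For $\eta\le0$ we can treat every state.

**Theorem 4.** *In this ensemble, fix $-1<\eta\le0$. W.h.p., every state that is not a fixed point reaches every state that is not a source. Moreover:*

*(a) If $\eta<0$, then w.h.p. the whole state space is one attractor.*

*(b) If $\eta=0$, the numbers of fixed points and of sources both have mean one, and the probability that a fixed point exists lies between a positive constant and $1/2$. W.h.p., the attractors are exactly the fixed points if there are any. Otherwise the states that are not sources form the unique attractor.*

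*(c) If $\eta=0$, then w.h.p. the dynamics with a uniform initial state and uniformly random updates meets no fixed point in $\mathrm e^{cn}$ steps, for some constant $c>0$.*

*Proof.* Let $u(x)$ be the number of unstable neurons. The proof rests on the square-root response familiar from marginal stability arguments [14]. We claim that there is $\delta_0\in(0,1/18)$ such that w.h.p.
$$
u(x)+u(x')\ge8k\qquad\text{whenever $x,x'$ are at distance }k,\quad1\le k\le\delta_0n. \tag{10}
$$

Let $Y$ be the set on which $x$ and $x'$ differ. For $i\notin Y$, put
$$
a_i=x_i\sum_{j\notin Y}J_{ij}x_j,\qquad b_i=x_i\sum_{j\in Y}J_{ij}x_j .
$$
Neuron $i$ is stable in both states exactly when $a_i>|b_i|$. The $b_i$ are independent of each other and of the $a_i$, and distinct $a_i$ have covariance $\eta/n\le0$.

Slepian's inequality [15] implies that, for Gaussians with nonpositive covariances, the probability that all exceed given levels is at most the product of the individual probabilities. Apply it conditionally on the $b_i$. A given set of $n-9k$ neurons outside $Y$ is then stable in both states with probability at most
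$$
\Big(\frac12-\frac1\pi\arctan\sqrt{\frac k{n-k-1}}\Big)^{n-9k}\le2^{-n+9k}\mathrm e^{-\sqrt{kn}/4}.
$$
A violation of Eq. (10) yields such a set. There are at most $2^n\binom nk\binom n{8k}$ choices of the states and the set, so a violation at distance $k$ has probability at most $\exp[O(k\log(n/k))-\sqrt{kn}/4]$. For small $\delta_0$ these bounds sum to $o(1)$, proving the claim.

Start from any state that is not fixed. Among the non-fixed states it reaches, choose $x$ with $u(x)$ minimal. By Eq. (10), at most one fixed point lies within distance $\delta_0n/2$ of $x$. We follow a path from $x$ that flips distinct neurons and avoids this point.

The first step is possible. If $u(x)\ge2$ there is a choice of flips, and if $u(x)=1$ the next state is not fixed, by Eq. (10). At distance $k\ge1$, minimality and Eq. (10) give at least $4k$ unstable neurons. At least two of them have not yet been flipped, so the path continues. At distance $\lfloor\delta_0n/2\rfloor$ there are at least $\delta_0n$ unstable neurons.

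The same argument for $-J$ shows that every state that is not a source is reached from a state with at least $\delta_0n$ stable neurons. Theorem 3 joins the two paths.

(a) Fix $x$ and put $v_i=x_ih_i(x)$. Let $g$ be an independent centered Gaussian of variance $|\eta|/n$. The variables $v_i+g$ are independent, with variance at most one. With $t=|\eta|/4$,
$$
\Pr(\text{all }v_i>0)\,\Pr(g>t)\le\Pr(\text{all }v_i+g>t)\le2^{-n}\mathrm e^{-tn/2}.
$$
For large $n$ we have $\Pr(g>t)\ge\mathrm e^{-t^2n/|\eta|}$. The mean number of fixed points is therefore at most $\mathrm e^{-|\eta|n/16}$, and the same holds for sources.

(b) Each state is fixed with probability $2^{-n}$, and is a source with the same probability. The number $Z$ of fixed points is even, so $\Pr(Z>0)\le1/2$.

Let $\varphi(t)=(2/\pi)\arcsin t$, and consider two states of overlap $t$. At a neuron where they agree, the inputs have correlation $(nt-1)/(n-1)\le t$. Where they disagree, the correlation is $(nt+1)/(n-1)\ge t$. With $t_k=2k/n-1$, this gives
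$$
\mathbb EZ^2\le\sum_{k=0}^n\binom nk\Big(\frac{1+\varphi(t_k)}2\Big)^k\Big(\frac{1-\varphi(t_k)}2\Big)^{n-k}.
$$
The right side is the trace of the overlap transition matrix of Ref. [5].

We have $|t-\varphi(t)|\ge c|t|\sqrt{1-|t|}$. By Stirling's formula and Pinsker's inequality, the terms are $O(n^{-1/2}\mathrm e^{-c'nt_k^2})$ for $|t_k|\le1/2$, and at most $\mathrm e^{-c'\min(k,n-k)}$ otherwise. Thus $\mathbb EZ^2=O(1)$, and $\Pr(Z>0)\ge1/\mathbb EZ^2$ is bounded below. The description of the attractors follows from the first assertion of the theorem.

(c) W.h.p. there are at most $n$ fixed points, and the initial state is farther than $\delta_0n$ from all of them. At distance $1\le k\le\delta_0n$ from a fixed point, at least $8k$ neurons are unstable, and at most $k$ of the possible flips lower the distance. Hence $7^{-k}$ is a supermartingale in this range.

Each entry into the range reaches the fixed point before leaving it with probability at most $7^{-\lfloor\delta_0n\rfloor}$. A union bound over the fixed points and the first $2^{\delta_0n}$ steps finishes the proof. ∎

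## VI. Conclusion

For networks obeying Eq. (2), independent Gaussian connections of any fixed strength give the order of updates almost complete control of the state. The attractors are then either nearly frozen or a single set filling almost the whole space.

The positive reachability statements and Theorem 3 also hold if each neuron is updated independently, at each step, with any probability strictly between zero and one. This is because every single flip remains possible. For independent Gaussian couplings, an arbitrarily small chance of missing an update thus removes the separate limit cycles studied in Refs. [4, 5].

Our steering sequences are special, so memories and sequences may still persist for very long times under a random order. The proofs do not cover perfectly synchronous updates or sweeps in a fixed order. We also have not decided which alternative of Theorem 3 holds for $0<\eta<1$, or how fast $\gamma$ may vanish with $n$.

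## Appendix A: Estimates for the coupling matrix

We first separate $Q$ from the rest of the randomness. Let $g=G\mathbf 1$, let $g'$ be an independent copy of $g$, and put
$$
G'_{ij}=G_{ij}+\frac{g'_i-g_i}{n-1}\quad(j\ne i),\qquad G'_{ii}=0 .
$$
Then $G'$ has the law of $G$ and is independent of $g$, hence of $Q$, $C$ and $D$. W.h.p., all entries of $G-G'$ have modulus at most $(\log n)/n$.

*Proof of Lemma 1.* (a) At least half the entries of $S\mathbf 1+f(\mathbf 1)$ are at least $-3M$. The $g_i$ are independent, so $|Q|\ge q_0n$ w.h.p., for some $q_0(M)>0$.

In each row $i$, at most $q_0n/2$ entries of $S$ exceed $M\sqrt{2/(q_0n)}$. Given $Q$, each remaining $j\in Q\setminus\{i\}$ satisfies $S_{ij}+G'_{ij}\le-2/\sqrt n$ independently, with probability bounded below. A Chernoff bound and a union bound over $i$ prove (a).

(b) For each set of at most $2m$ coordinates, take an $n^{-2}$-net of its unit sphere. The union $\mathcal N$ of these nets has size $\mathrm e^{O(m\log n)}=\mathrm e^{o(d)}$.

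Put $c_0=\mathrm e^{-8}$. Call $r\in\mathcal N$ *bad* for $W$ if it is supported outside $W$ and at least $|W|/4$ of the numbers $(J^{\mathsf T}r)_j$, $j\in W$, have modulus at most $c_0/\sqrt n$. These numbers are independent Gaussians of variance $1/n$. Hence $r$ is bad with probability at most $2^{|W|}c_0^{|W|/4}\le\mathrm e^{-|W|}$.

These events are independent for vectors with disjoint supports. With $\ell=\lceil2\log n\rceil$, the probability that some $W$ of size at least $d$ has $\ell$ disjointly supported bad vectors is at most
$$
\sum_{s\ge d}n^s\big(|\mathcal N|\mathrm e^{-s}\big)^\ell=o(1).
$$
Let $X(W)$ be the union of the supports in a maximal disjointly supported family of bad vectors. A net vector supported outside $X(W)\cup W$ is not bad, so its sum over $V$ is at least $c_0|W|/(4\sqrt n)$. Passing to an arbitrary unit vector changes the sum by at most $Ln^{-3/2}$. Thus $\rho=c_0/30$ works. ∎

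## Appendix B: Construction of the oscillator

*Proof of Lemma 2.* Condition on $g$. Choose $A$ uniformly among the $m$-subsets of $D$. Call $j\in D\setminus A$ *suitable* if
$$
\sum_{a\in A}G'_{ja}\in[K,K+1]\sqrt w\qquad\text{and}\qquad-\sum_{a\in A}G'_{aj}\in[K,K+1]\sqrt w .
$$
Given $A$, these events are independent, with a probability $p=p(K)>0$ that does not depend on $n$.

If at least $p|D|/2$ neurons are suitable, as happens with probability $1-o(1)$, choose $B$ uniformly among their $m$-subsets. Otherwise choose it uniformly in $D\setminus A$. For fixed $G'$ this defines $\mathbf P$, and part (c) is immediate.

**Inclusion probabilities.** Put $\pi_j=\mathbf P(j\text{ is suitable})$. Two independent choices of $A$ overlap in $o(m)$ elements with probability $1-o(1)$, so the corresponding Gaussian sums are asymptotically independent. Averaging over $G'$ gives $\mathbb E\pi_j\to p$ and $\mathbb E\pi_j^2\to p^2$. Hence $\sum_{j\in D}|\pi_j-p|=o(n)$ w.h.p. Part (b) follows from
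$$
\mathbf P(j\in R)\le\frac m{|D|}\Big(3+\frac{2\pi_j}p\Big).
$$

For part (a), it suffices by Markov's inequality to prove that Eqs. (4) and (5) fail with joint probability at most $\xi/2+o(1)$.

By symmetry, under the joint law $R$ is a uniform $2m$-subset of $D$. It can therefore be coupled to lie, with probability $1-o(1)$, inside a set $R^+$ that contains each element of $D$ independently with probability $\theta=4m/|D|\le5w/\alpha$. The law of $R^+$ does not involve $K$.

**Proof of Eq. (4).** Write $\|N\|_{\infty\to1}=\max_\sigma\|N\sigma\|_1$, with the maximum over sign vectors. This norm does not increase on passing to a submatrix. We follow the sampling argument of Rudelson and Vershynin [16].

Fix a set $Y$ of columns, and select rows independently with indicators $\chi_i$ of mean at most $\theta$. Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [15] give
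$$
\mathbb E\max_\sigma\sum_i\chi_i|S_{iY}\sigma|
\le\theta M\sqrt{n|Y|}+2\sum_{j\in Y}\mathbb E\Big|\sum_i\epsilon_i\chi_iS_{ij}\Big|
\le\theta M\sqrt{n|Y|}+2M\sqrt\theta\,|Y| .
$$
Since $S$ has zero diagonal, $S_{R^+R^+}$ is four times the average, over uniform subsets $P$, of its block with rows $R^+\cap P$ and columns $R^+\setminus P$. Given $P$, these two sets are independent. Therefore
$$
\mathbb E\|S_{R^+R^+}\|_{\infty\to1}\le12M\theta^{3/2}n\le12M(5/\alpha)^{3/2}m\sqrt w .
$$
Except with probability $\xi/2$, the norm is at most $2/\xi$ times this bound.

The contribution of $f$ to Eq. (4) is at most $\sum_{i,j\in R^+}I_{ij}$, whose mean is at most $\theta^2Mn=o(m\sqrt w)$. The contribution of $G-G'$ is $O(m^2\log n/n)=o(m\sqrt w)$.

It remains to treat $G'_{RR}$. Subtract the row means from $G'_{BA}$ and the column means from $G'_{AB}$. By suitability, the subtracted parts produce $\lambda(\sigma)$, up to an $\ell^1$ error of $2m\sqrt w$. The two centered blocks, as well as $G'_{AA}$ and $G'_{BB}$, are independent of the sums used to select $B$. Each of these four blocks thus has operator norm at most $3\sqrt w$ with probability $1-o(1)$, and together they contribute at most $12m\sqrt w$. This proves Eq. (4) with $K_0=15+24M(5/\alpha)^{3/2}/\xi$.

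**Proof of Eq. (5).** For $i\notin R$, the entries $G'_{ij}$, $j\in B$, were not used in the selection. Each $|S_{ij}+G'_{ij}|$ has mean at least $\sqrt{2/(\pi n)}$. Since $w\sqrt n\ge n^\varepsilon$, Gaussian concentration and a union bound give the first inequality. The matrix $G-G'$ contributes only $O(\log n)$ to either inequality.

For the second inequality, put $T_0=160M^2/\alpha$. The sum of $|S_{ij}|$ over those $j\in R^+$ with $|S_{ij}|>T_0/\sqrt n$ has mean at most $\theta M^2\sqrt n/T_0\le w\sqrt n/32$. By Hoeffding's inequality, with probability $1-o(1)$ it exceeds its mean by at most $M\log n$, for all $i$. The smaller entries of $S$ contribute at most $3\beta T_0w\sqrt n$ on $E$.

Chi-square tail bounds give $\|G'_{iA}\|^2,\|G'_{iB}\|^2\le2w$ for all $i\notin R$, with probability $1-o(1)$. For $A$ we apply them before $B$ is selected. By Cauchy–Schwarz, $G'$ contributes at most $2\sqrt{3\beta}\,w\sqrt n$ on $E$. Choosing $\beta$ so that $3\beta T_0+2\sqrt{3\beta}\le1/16$ completes the proof. ∎

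## Appendix C: A state with bounded random inputs

A given $k\times k$ block of $G$ has norm above $(2\sqrt k+t)/\sqrt n$ with probability at most $\mathrm e^{-t^2/2}$. Take $t^2$ to be a large multiple of $k\log(2n/k)$. A union bound over the blocks and over $k$ proves Eq. (9).

To construct $z$, we use the partial coloring theorem of Lovett and Meka [17], in the limiting form obtained by compactness. Let $v_1,\dots,v_n\in\mathbb R^k$ and $a\in[-1,1]^k$, and suppose that $n\mathrm e^{-t^2/16}\le k/16$. Then some $a'\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\langle v_i,a'-a\rangle|\le t\|v_i\|$ for all $i$.

Use one coordinate for each pair $\{j,j'\}$, and give $v_i$ the entry $G_{ij}+G_{ij'}$ there. Start from zero, and apply the theorem repeatedly to the $k$ coordinates that are not yet $\pm1$, with $t=4\sqrt{\log(16n/k)}$. By Eq. (9), one round changes each inner product by $O(\sqrt{k/n}\,\log(16n/k))$. Since $k$ at least halves in each round, these changes sum to $O(1)$.

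Once $k\le n^{1/3}$, round the remaining coordinates arbitrarily, at a cost of $o(1)$. Giving both partners the sign of their pair yields $\|Gz\|_\infty=O(1)$.

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] G. Parisi, J. Phys. A **19**, L675 (1986).

[3] H. Gutfreund, J. D. Reger, and A. P. Young, J. Phys. A **21**, 2775 (1988).

[4] U. Bastolla and G. Parisi, *Attractors in fully asymmetric neural networks*, J. Phys. A **30**, 5613 (1997).

[5] T. Toyoizumi and H. Huang, *Structure of attractors in randomly connected networks*, Phys. Rev. E **91**, 032802 (2015).

[6] S. Hwang, V. Folli, E. Lanza, G. Parisi, G. Ruocco, and F. Zamponi, *On the number of limit cycles in asymmetric neural networks*, arXiv:1810.09325.

[7] Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborová, *Sequential dynamics in Ising spin glasses*, arXiv:2506.09877.

[8] B. Bollobás, C. Gotsman, and E. Shamir, Israel J. Math. **83**, 321 (1993).

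[9] B. Amiet, A. Collevecchio, M. Scarsini, and Z. Zhong, *Pure Nash equilibria and best-response dynamics in random games*, arXiv:1905.10758.

[10] T. Johnston, M. Savery, A. Scott, and B. Tarbush, *Game connectivity and adaptive dynamics*, arXiv:2309.10609.

[11] D. A. Spielman and S.-H. Teng, J. ACM **51**, 385 (2004).

[12] H. R. Wilson and J. D. Cowan, Biophys. J. **12**, 1 (1972).

[13] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12**, 389 (2012).

[14] M. Müller and M. Wyart, Annu. Rev. Condens. Matter Phys. **6**, 177 (2015).

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[16] M. Rudelson and R. Vershynin, *Sampling from large matrices: an approach through geometric functional analysis*, J. ACM **54**, article 21 (2007).

[17] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput. **44**, 1573 (2015).
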